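# Proof of Swarm Is PSPACE-Complete One Vote Short of a Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof of Swarm (PoSw) is a consensus algorithm for federated ensembles. Devices that do not support the leading label move on to their next preference, and confidence scores break ties between vote counts. Its designers observed that a run can be cut short once a label has a majority. We show that, in the worst case, this rule can be relaxed by almost nothing. If the leader has at least half of the votes, the run ends within $3(K-1)$ further rounds, where $K$ is the number of labels. If it has $m$ votes out of $2m+1$, determining the output is PSPACE-complete. This holds even when the leader is exactly one vote short of a majority from the first round until the last $K-1$ rounds. The same hardness holds for $m$ votes out of $2m+\delta$, for every fixed $\delta\ge1$. In the hardness result all devices are honest, the numbers of devices and labels both grow, and the confidence scores are exact rationals with polynomially many bits.

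## 1 Introduction

Edge devices that personalise a federated model may disagree on a new sample. Raza, Tran, Koehl and Li [1] introduced PoSw to settle such disagreements without a central ensemble. Each round needs only a vote count and a few additions, which makes the algorithm attractive for small devices.

Their Corollary 1 offers a further saving: a label with a majority is final, so the remaining rounds can be skipped. One might hope that a more careful test would work with 49% of the votes, or at least when a single vote is missing. There seems to be little room for complicated behaviour in that last situation. A new leader needs all but one of the devices outside the old leader's group, so only one device can change sides at a time.

We show that this is enough room for any polynomial-space computation. Our contributions are the following.

1. We prove that a run with $K$ labels ends within $3(K-1)$ rounds of any round whose leader has at least half of the votes.
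2. For every fixed $\delta\ge1$, we prove that determining the output is PSPACE-complete when the first-round leader has $m$ votes out of $2m+\delta$. The numbers of devices and labels and the precision of the scores grow with the input.
3. We deduce that, on such inputs, no efficient and correct stopping rule always stops within polynomially many rounds unless P = PSPACE. The output also has no short, efficiently checkable certificate unless NP = PSPACE.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 gives the construction. Section 5 contains two small case studies, Section 6 a comparison, and Section 7 the limits of the result. Section 8 concludes.

## 2 Background and Related Work

### 2.1 Proof of Swarm

The threshold in [1, Corollary 1] is printed as $\lfloor K/2\rfloor+1$ and described as a simple majority of the votes. We follow the description.

Theorem 1 of [1] asserts convergence within $K(K-1)$ rounds, which would put our problem in P. Its proof treats the confidence sum of a label as fixed, although the sum depends on which devices currently vote for that label. The bound does not hold in general (see Corollary 1(c)), and we do not use it.

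### 2.2 Voting Dynamics

Meir et al. [2] study the convergence of plurality voting under sequential strategic updates. Weigel et al. [3] exhibit arbitrarily long cycles under synchronous ones. The closest hardness result we know is that of Chistikov et al. [4]: deciding whether majority diffusion on a directed network converges is PSPACE-complete. PSPACE-completeness is also known for Stable Voting [5], and for equilibria of sequential plurality voting with abstention and restricted ballots [6]. We know of no earlier hardness result for PoSw.

### 2.3 Local Search and Reversible Computation

Finding the particular solution that a local improvement algorithm reaches can be PSPACE-complete [7, 8]. From this line of work we borrow the idea of two registers that take turns in being read and updated. Representing a bit by two complementary objects is the standard dual-rail encoding.

Reversible machines can simulate polynomial space [9], and we use the Euler tour method of Lange, McKenzie and Tapp [10]. We also use the following result of Jacopini, Mentrasti and Sontacchi [11], in the circuit form given by Eppstein [12, Lemma 2].

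**Fact 1.** *Let $f$ be a length-preserving bijection on bit strings such that $f$ and $f^{-1}$ are computable in polynomial time. For each input length, one can construct in polynomial time a circuit of NOT, controlled-NOT and Toffoli gates that maps $(x,0\cdots0)$ to $(f(x),0\cdots0)$.*

## 3 Main Results

Suppose that two of five devices support the leading label. Two of the other three can take the lead by meeting on a label with a larger confidence sum. The device they leave behind may then help a former supporter to take the lead again. Our results concern how much such exchanges can achieve.

A *profile* gives each of $N$ devices a probability vector $p_i$ on $K$ labels. The entries of each vector are distinct positive rationals, written in binary. Each device assigns the *ranks* $0,\dots,K-1$ to the labels in decreasing order of confidence. PoSw works as follows.

1. In round 1, every device votes for its label of rank 0.
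2. The *strength* of a label $c$ is the pair formed by its number of votes and the sum of $p_i(c)$ over its voters. Let $\mathcal C$ be the set of labels of lexicographically greatest strength. If $\mathcal C=\{c\}$, we call $c$ the *leader*.
3. If every vote lies in $\mathcal C$, the run ends with output $\mathcal C$.
4. Otherwise, every device voting outside $\mathcal C$ advances by one rank modulo $K$, and the next round starts at step 2.

The greatest strength never decreases. If it is the same in $K$ consecutive rounds, then no label leaves $\mathcal C$ during them, every device reaches a label of $\mathcal C$, and the run ends. There are finitely many possible strengths, so every run ends.

**Theorem 1.** *If the leader of round $r$ has at least $N/2$ votes, the run ends by round $r+3(K-1)$.*

*Proof.* A leader with more than $N/2$ votes cannot be overtaken, and all devices reach it within $K-1$ rounds.

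Suppose it has exactly $N/2$ votes. Split the devices into its voters and the others. Until the run ends or the leader gains a majority, one group supports the leader while the other moves. A group that has made at least $K$ moves since round $r$ repeats its votes of an earlier round. It therefore cannot be strictly stronger than the current leader. At the last change of leader, each group has thus made at most $K-1$ moves. At most $K-1$ further rounds follow. ∎

**Theorem 2.** *Fix an integer $\delta\ge1$. Given a profile and a label* yes*, deciding whether PoSw outputs* {yes} *is PSPACE-complete. It remains hard on profiles with $N=2m+\delta$ that have the following properties.*

1. *Every round has a leader. It has exactly $m$ votes in round 1 and in every later round, except possibly the last $K-1$.*
2. *The output is* {yes} *or* {no}*, where* no *is a second given label.*
3. *The label* yes *leads with $m$ votes in one of the first $2NK$ rounds.*

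By property 3, it is already hard to decide whether a current leader that lacks one vote will be the final output.

## 4 Proposed Construction

Two groups of devices will lead in turn. Each bit of memory is stored by a pair of devices, one in each group. We first prepare a reversible program and translate it into a schedule of single-device exchanges. We then choose rankings and confidence scores that force PoSw to follow this schedule.

### 4.1 A Reversible Program with a Clock

A *program* has an $n$-bit memory with given initial content, and gates $1,\dots,G$ that are executed cyclically, where $G\ge2$. Each gate reads at most four bits. Certain assignments to those bits are its *branches*. A branch flips exactly one of the bits read, and different branches of a gate produce different resulting assignments. The program halts at a gate when the values read form no branch.

**Lemma 1.** *For every language in PSPACE, a word can be transformed in polynomial time into a program with the following properties.*

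*(a) The program completes at least one pass through its gates. It halts at gate 2 if the word is in the language, and at gate 1 otherwise.*

*(b) Each gate comes with an affine function, with integer coefficients, of bits that it does not read. Whenever the gate is reached, this function equals the number of gates executed so far.*

*Proof.* Take a deterministic polynomial-space machine whose accepting configurations have no successor and whose first step changes the configuration. Consider its undirected configuration graph. Every configuration has at most one successor. Hence a component containing an accepting configuration is a tree, all of whose vertices lead to that configuration.

Encode ordered pairs of configurations by $\nu$ bits, with $\nu$ at least the length of the word. For adjacent $a,b$, put $\pi(a,b)=(b,a')$, where $a'$ follows $a$ in the cyclic lexicographic order of the neighbours of $b$. Let $\pi$ fix all other strings. Both $\pi$ and its inverse are computable in polynomial time. On a tree, $\pi$ cycles through all oriented edges. Starting from the machine's first step, it therefore meets an accepting configuration within $2^\nu$ iterations if the word is accepted, and never otherwise.

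The memory contains a register $\eta$, initialised to that first step. It also contains two counters $q_1,q_2$ modulo $2^{\nu+2}$ and two flags, all initially zero. A pass has three parts.

- Gate 1 halts if the rejection flag is set, and gate 2 halts if the acceptance flag is set. Otherwise each flips a dummy bit.
- The first block applies $\pi$ to $\eta$ and increments $q_1$. It then flips the acceptance flag if $\eta$ contains an accepting configuration, and flips the rejection flag if $q_1=2^{\nu+1}$.
- The second block increments $q_2$.

Implement the two blocks by Fact 1, on disjoint sets of bits. Modify each of their gates so that it also reads the dummy bit and flips it whenever the target is not flipped. This gives a program satisfying (a).

For (b), use $G(q_1-1)+g-1$ if gate $g$ lies in the second block, and $Gq_2+g-1$ otherwise. The program halts before either counter overflows. ∎

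### 4.2 The Schedule

There are $2n+5$ *runners*: five *controls* $1,\dots,5$, and two *twins* for each bit. Each runner is on side $+$ or side $-$. The value of a bit is given by which of its twins is on side $+$.

The schedule is a sequence of *stages*. Each stage has a *station*, which will become the leading label, and each station has a fixed side $\sigma(s)$. The $n+2$ runners on that side are the *holders*, and the other $n+3$ are the *movers*. A *transfer* puts one mover on the opposite side and makes the remaining movers the holders of the next stage.

Every runner also has an *offset* in $\mathbb Z_H$, where $H=3L$. An offset changes only when its runner is transferred. The offsets use positive integer parameters $d_j$, $\gamma(g,i)$ and $\gamma(\beta,i,a)$. Here $j$ is a bit, $g$ a gate, $\beta$ a branch, $i$ a control and $1\le a\le5$. Lemma 2 fixes their values. We write $\Gamma$ for the largest parameter and put $L=100\Gamma$.

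**Gates.** Gate $g$ has a station on side $+$. Its holders are controls 2 and 4 and one twin of each bit. Control $i$ has offset $\gamma(g,i)$. A twin of bit $j$ on side $\pm$ has offset $\pm d_j$.

**Branches.** Suppose branch $\beta$ of gate $g$ flips bit $j$. Let $u$ and $v$ be the twins of this bit that start on sides $-$ and $+$, respectively. With $\omega=1\,2\,3\,4\,5$, perform the 36 transfers
$$\omega\;\omega\quad u\,u\,u\;2\;1\;v\,v\,v\;3\;4\;5\quad\omega\;\omega\;\omega .$$
After $h$ transfers, for $1\le h\le35$, the station is $(\beta,h)$, on side $(-1)^h$. After 36 transfers it is the station of the next gate, written $g+1$. The offsets change as follows.

- The $a$-th transfer of control $i$ gives it offset $-aL+\gamma(\beta,i,a)$ for $a\le5$, and $\gamma(g+1,i)$ for $a=6$.
- The transfers of $u$ give it the offsets $-L,\,-2L,\,d_j$.
- The transfers of $v$ give it the offsets $-L,\,-2L,\,-d_j$.

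Let $C_h$ be the set of three holders among $1,\dots,5,u,v$ after $h$ transfers. During each $\omega$, the holding controls run through $24,35,14,25,13,24$, while $u$ and $v$ hold alternately. The middle part is as follows.

| $h$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 | 20 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Transferred | 5 | $u$ | $u$ | $u$ | 2 | 1 | $v$ | $v$ | $v$ | 3 | 4 | 5 |
| $C_h$ | $24v$ | $135$ | $24v$ | $135$ | $4uv$ | $235$ | $14u$ | $235$ | $14u$ | $25v$ | $13u$ | $24v$ |

Thus every transferred runner is a mover, and $u$ and $v$ exchange sides. Moreover, $C_h=C_{h+2}$ only for $h\in\{10,11,15,16\}$. In particular,
$$C_h=C_{h+2}=C_{h+4}\quad\text{never holds.}\tag{1}$$

The execution of the program now defines stages $0,\dots,T$ with stations $s_0,\dots,s_T$. We call these stages, and all the stations above, *main*. There are only polynomially many main stations.

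**Seats and positions.** A runner is *known* at a station $s$ if it is a control, or if $s=(\beta,h)$ and the runner is a twin of a bit read by $\beta$. The side and offset of a known runner are determined by $s$. Denote this offset by $o_s(i)$, and call the runner *seated* at $s$ if it is a holder there. For every remaining bit $j$, both twins are declared seated, with $o_s(i)=\sigma(s)d_j$.

A runner *matches* $s$ if it is seated at $s$ and its current offset is $o_s(i)$. Holders always match the current station.

The *position* $z(s)\in\mathbb Z_H$ is the sum of the offsets of the known runners. At a stage with station $s$, it equals the sum of all offsets, because the other twins cancel in pairs. Modulo $H$,
$$\text{each transfer changes the position by }-L,\text{ up to an error of at most }2\Gamma.\tag{2}$$

**Lemma 2.** *Pairwise distinct, polynomially bounded parameters can be found in polynomial time such that:*

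*(a) stations on the same side have distinct positions;*

*(b) for each runner $i$, the values $z(s)+o_s(i)$ are distinct over the stations at which $i$ is seated.*

*Proof.* Each expression is a multiple of $L$ plus a linear form in the parameters, of absolute value at most $8\Gamma$. We first show that the expressions to be separated are formally different.

The $\gamma$-parameters occurring in an expression are exactly those of the five controls. They determine the station, except within the ranges $10\le h\le13$ and $15\le h\le18$ of one branch. In each range, the multiple of $L$ in $z(\beta,h)$ is $-hL$, while the multiple in the offset of a given seated runner is constant. Only the pairs $(10,13)$ and $(15,18)$ remain.

The two stations in such a pair have opposite sides, which settles (a). No known runner is seated at both. For a twin of an unread bit $j'$, the expressions in (b) differ by $\pm2(d_j-d_{j'})$, where $j\ne j'$ is the flipped bit.

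Expressions with different multiples of $L$ modulo $3L$ have different values, since $L>16\Gamma$. It remains to make polynomially many nonzero linear forms take nonzero values. We include all differences of two parameters among these forms. Choose the parameters one at a time. Each form excludes at most one value of its last parameter, so a polynomially bounded choice is always available. ∎

The next lemma shows that the movers cannot assemble at an unrelated station.

**Lemma 3.** *Let $5\le t\le T$, and let $s$ be a main station on the side opposite to $s_t$. Suppose at least $n+2$ movers of stage $t$ match $s$. Then $s=s_{t'}$ for some $t'\in\{t\pm1,t\pm3\}$ with $t'\le T$, and the matching movers are exactly the holders of stage $t'$.*

*Proof.* At most $n+1$ movers are twins, so some moving control matches $s$. Its offset determines the parameter it contains.

*Scenario 1: the parameter is $\gamma(\beta,i,a)$.* Then $s_t=(\beta,h)$ and $s=(\beta,h')$, with $h'-h$ odd. Put $t'=t+h'-h$. The unflipped bits supply only $n-1$ movers, so all three members of $C_{h'}$ must be matching movers.

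None of them returns to an earlier offset within a branch. Hence none is transferred between $h$ and $h'$, and they hold at every second stage in between. By (1), $|h'-h|\le3$. Together with the $n-1$ twins, they are the holders of stage $t'$.

*Scenario 2: the parameter is $\gamma(g,i)$.* Then $t$ is within four steps of a stage $t^*>0$ at gate $g$. Likewise, $s$ is the station of $g$, or lies within four steps of it on a branch that enters or leaves it. No twin is transferred in these steps. The movers therefore include exactly $n$ twins, which encode the memory at $t^*$. Only two controls are seated at $s$, so these two controls and all $n$ twins match.

If $s$ is on a branch leaving $g$, that branch agrees with the memory, so it is the one executed next. If $s$ is on a branch entering $g$, its resulting assignment agrees with the memory. By reversibility, it is the branch just executed. In every case $s=s_{t'}$ with $|t'-t^*|\le4$.

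Number each transfer by the stage it produces. Around $t^*$, the controls are transferred cyclically and receive pairwise distinct offsets. The moving controls at $t$ received their offsets in transfers $t,t-2,t-4$. The holding controls at $t'$ received theirs in transfers $t'-1,t'-3$. Both of the latter match, so $t'=t\pm1$. ∎

### 4.3 The Devices and the Opening Stages

The devices are the runners together with the following.

- Each side has $H$ *ballast* devices, with offsets $0,\dots,H-1$. They will compensate for the loss of confidence along a ranking.
- Each side has $\delta+2$ *anchors*. They will prevent accidental meetings.
- There are $\delta-1$ *idle* devices. They belong to neither side and are never seated.

In the main stages, ballast devices and anchors are never transferred. They are seated at all main stations of their side, and count as holders or movers according to their side. Let $D=2n+5+2H$ be the number of runners and ballast devices. Every stage now has $m$ holders and $m+1$ movers, where
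$$m=(n+2)+H+(\delta+2),\qquad N=D+3\delta+3=2m+\delta .$$

We pass to the finer ring $\mathbb Z_J$, with $J=NH$. A runner or ballast device with offset $o$ has *fine offset* $O=No-1$. Anchors have fine offset 0. The *fine position* $Z$ of a stage is the sum of all these fine offsets. The ballast offsets sum to zero in $\mathbb Z_H$, so a main station has
$$Z(s)=Nz(s)-D .$$
An idle device is assigned the current value of $Z$ as its fine offset, which is not counted in the sum. We write $O_s(i)$ for the fine offset that these rules associate with device $i$ at station $s$. From now on, matching refers to fine offsets.

PoSw starts all devices at rank 0, so the offsets must be created by the run itself. List the runners and ballast devices as $f_1,\dots,f_D$. Give odd indices to the movers of stage 5 and even indices to its holders. Put the $2H$ ballast devices first, and let $f_D$ be control 3.

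In *opening stage* 0, all fine offsets are zero, $f_e$ is on side $(-1)^e$, and side $+$ holds. Transfer $f_1,\dots,f_D$ in this order, giving each its fine offset from stage 5. This produces opening stages $1,\dots,D-1$ and then main stage 5.

Opening stage $e$ has its own station $\iota_e$, on side $(-1)^e$. Exactly its $m$ holders are seated there, and $O_{\iota_e}$ records the fine offsets of that stage. Note that $Z(\iota_e)\equiv-e\pmod N$.

The *itinerary* consists of the opening stages followed by main stages $5,\dots,T$. For a stage of the itinerary, let $Z^-,Z,Z^+$ be the previous, current and next fine positions. For the first stage put $Z^-=0$. By (2), and by the choice of $f_D$ when $t=5$, every main stage $5\le t<T$ satisfies
$$Z^-=Z+NL+\epsilon^-,\qquad Z^+=Z+2NL+\epsilon^+,\qquad|\epsilon^\pm|\le2N\Gamma .\tag{3}$$

### 4.4 The Rankings

Number all stations $0,\dots,M-1$. Put $\mu=(\delta+2)M+1$ and $K=\mu J$. The labels are the stations and $K-M$ *fillers*. For $0\le y<J$ and $0\le x<\mu$, call rank $\mu y+x$ *slot $x$ of cell $y$*. Cell indices are read modulo $J$. Device $i$ ranks the labels as follows.

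1. If $i$ is seated at $s$, it puts $s$ in slot 0 of cell $Z(s)+O_s(i)$.
2. If $i$ is not seated at $s$, it uses slot $1+(\delta+2)a+a'$, where $a$ is the number of $s$. Here $a'\in\{0,\dots,\delta+1\}$ numbers the anchors of each side, and $a'=0$ for other devices. The cell is $Z(s)+O_s(i)$ for a main station. For an opening station it is $Z^-+O_s(i)-1$, with $Z^-$ taken at that station's stage.
3. Fillers occupy the remaining ranks. No two anchors of one side have the same filler at the same rank.

These rules do not conflict. Lemma 2 separates the main stations in rule 1. At $\iota_e$, the cell in rule 1 is congruent to $-(e+\varepsilon)$ modulo $N$, where $\varepsilon\in\{0,1\}$ records whether $i$ has been transferred. The main stations correspond to $e=D$. The quantity $e+\varepsilon$ increases strictly with $e$ and stays below $N$, so the opening stations are separated too. Rule 2 uses a different nonzero slot for each station.

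For rule 3, treat the anchors in turn. Each free rank excludes at most $\delta+1$ fillers, and each filler is excluded from at most $\delta+1$ ranks. Since $K-M\ge2(\delta+1)$, Hall's theorem gives an assignment.

The rankings have the following property.

**(A)** If two anchors of one side have the same label at the same rank, then this label is a station $s$ of their side and the rank is $\mu Z(s)$.

### 4.5 The Confidence Scores

The *value* of a stage is the sum of its holders' confidences in its station.

**Lemma 4.** *Probability vectors inducing these rankings can be computed in polynomial time so that the values increase strictly along the itinerary, and also along the main stages $0,\dots,T$.*

*Proof.* Let $\rho_i(c)$ be the rank of label $c$ for device $i$. We first work with integer scores
$$w_i(c)=\ell_i-A_i\rho_i(c)+b_i(c),$$
where the levels $\ell_i$ and bonuses $b_i(c)$ are zero unless specified. We will have $A_i>2\max_c|b_i(c)|$, so $w_i$ induces the prescribed ranking.

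*Main stages.* By Lemma 1(b), the index of any main stage with station $s$ is
$$t=\kappa(s)+\sum_j\kappa_j(s)x_j .$$
Here $x$ is the memory, the coefficients are known integers, and the sum runs over bits not read by the gate of $s$. Set $b_i(s)=\kappa_j(s)$ for the twin $i$ that is on side $\sigma(s)$ when $x_j=1$. Choose an integer $A$ exceeding twice the absolute value of each such bonus. Put $A_i=A$ for every device other than the ballast.

Let $R(s)$ be the sum of $\rho_i(s)$ over the holders other than the ballast. It depends only on $s$, because two twins of the same bit that are not known at $s$ give it the same rank. Give the ballast device of offset 0 on side $\sigma(s)$ the bonus $\kappa(s)+AR(s)$ at $s$. Put
$$U=N\bigl(AK+\max_{i,c}|b_i(c)|\bigr),\qquad B=2U+1,$$
and set $A_i=B$ for the ballast.

At opening stage $e\ge2H$, the holding ballast devices are the $H$ transferred ballast devices of one side. The cells in which they rank the station are exactly those congruent to $-e-1$ modulo $N$. Their ranks therefore sum to $Q-\mu He$, for a constant $Q$. The same holds at every main stage, with $e=D$. Ignoring levels, main stage $t$ thus has value
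$$t-B(Q-\mu HD),$$
which increases with $t$.

*Late opening stages.* From opening stage $2H$ to main stage 5, the ballast rank terms gain $B\mu H>2U$ at each step. At any stage, the other terms apart from levels total at most $U$ in absolute value. So the values increase here as well.

*Early opening stages.* Take an integer $E>2(U+NBK)$ and put $\ell_{f_e}=(4H-2e+1)E$ for $1\le e\le2H$. Give one anchor of each side the negative of the total level of the ballast that ends on that side.

Let $\Lambda_e$ be the total level of the holders of opening stage $e$. It is zero for $e\ge2H$, as is the corresponding total at every main stage. All levels sum to zero, so $\Lambda_{e-1}+\Lambda_e+\ell_{f_e}=0$. Backward induction gives $\Lambda_e=-(2H-e)E$ for $e\le2H$. Each early step gains $E$, which exceeds any change in the other terms.

*Normalisation.* Lower each device's score at rank $K-1$ until all devices have the same total. No seat has this rank, so the values are unchanged. Add a common constant to make all scores positive, and divide by the common total. This preserves the rankings. It also preserves the order of the values, since each is a sum of $m$ scores. All numbers have polynomially many bits. ∎

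### 4.6 Proof of Theorem 2

A run can be simulated in polynomial space. For hardness, use the profile above, which is constructed in polynomial time. Let *no* and *yes* be the stations of gates 1 and 2. We show by induction that PoSw follows the itinerary, with the following invariant.

**(I)** In the first round of a stage, each holder $i$ is at slot 0 of cell $Z+O(i)$, and every other device is at slot 0 of cell $Z^-+O(i)$. Here $O(i)$ is the current fine offset.

The invariant holds in round 1, and it implies that the holders vote for the current station. While that station leads, and until another device reaches it, each non-holder is at rank
$$\mu\bigl(Z^-+O(i)\bigr)+k\pmod K\tag{4}$$
after $k$ moves.

For a stage other than the last, let $\Delta\in\{0,\dots,J-1\}$ represent $Z^+-Z^-$. In a main stage, $\Delta\ne0$ by (3). In an opening stage, $\Delta\ne0$ because it is congruent to $-1$ or $-2$ modulo $N$. We examine $0\le k\le\mu\Delta$.

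**The leader gains no vote.** In an opening stage, each non-holder ranks the station at a nonzero slot of the cell just before its starting cell. Reaching it takes more than $\mu(J-1)\ge\mu\Delta$ moves.

In a main stage with station $s$, non-holder $i$ ranks $s$ in cell $Z+O_s(i)$. We have $O_s(i)=O(i)$, except for twins that are not known at $s$, where the difference is at most $2N\Gamma$. By (3), the cells visited are $Z+O(i)+y$ with $NL-2N\Gamma\le y\le2NL+2N\Gamma$. Since $J=3NL$, they avoid the cell of $s$.

**Only the next station can take over.** Suppose another label $s$ receives at least $m$ votes. There are $m+\delta$ non-holders, so at least two moving anchors vote for it. By (A), $s$ is a station of the movers' side and $\mu Z^-+k\equiv\mu Z(s)\pmod K$. By (4), every non-holder $i$ is then at slot 0 of cell $Z(s)+O(i)$. It votes for $s$ exactly when it matches $s$. There are three scenarios.

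*Scenario 1: $s=\iota_{e'}$ is an opening station.* Only $m$ devices are seated there, so its voters are the holders of that stage. If that stage is earlier than the current one, its value is smaller. Otherwise the current stage is an opening stage $e<e'$, with $e'-e$ odd. If $e'\ge e+3$, then $f_{e+2}$ is seated at $s$ with a nonzero fine offset, but its current fine offset is zero. Hence $e'=e+1$.

*Scenario 2: $s$ is main, and the current stage is main stage $t$.* At least $n+2$ moving runners match $s$. By Lemma 3, $s=s_{t'}$ and its voters are exactly the holders of stage $t'$. If $t'<t$, its value is smaller. If $t'=t+3$, then (2) puts $Z(s)$ within $6N\Gamma$ of $Z$, and by (3) the anchors do not reach that cell. This leaves $t'=t+1$.

*Scenario 3: $s$ is main, and the current stage is opening stage $e$.* A device $f_a$ that has not yet been transferred matches no main station. The mover $f_{e+1}$ is such a device, so all the other $m$ movers must match. Thus $f_{e+3}$ cannot exist, and $e\ge D-2$.

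Let $\beta$ be the first branch executed. With the offset from its first transfer in $\beta$, control $i$ matches only the main stations $(\beta,i+1)$ and $(\beta,i+3)$. If $e=D-2$, controls 1 and 5 must both match, which is impossible. If $e=D-1$, controls 2 and 4 must both match. Then $s=(\beta,5)=s_5$, and its voters are the holders of stage 5.

**The next station does take over.** At $k=\mu\Delta$, and not before, it receives exactly the votes of its $m$ holders. By Lemma 4 it becomes the leader. Invariant (I) is immediate for the old and new holders. For the transferred device and the idle devices, it follows from
$$Z^++O_{\rm old}(i)=Z+O_{\rm new}(i).$$
This completes the induction.

**The last stage.** Here Scenarios 1 and 2 can only yield earlier stages, whatever the value of $k$. Along the trajectories (4), no rival has more than $m$ votes, and any rival with $m$ votes has a smaller confidence sum. Devices that reach $s_T$ stay there, which only strengthens it. Hence $s_T$ remains the leader and collects all votes within $K-1$ rounds.

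By Lemma 1, the output is {*yes*} if the word is in the language, and {*no*} otherwise. This also proves properties 1 and 2. Finally, *yes* leads at main stage 36. That stage is preceded by $D+31<2N$ stages of the itinerary, each shorter than $K$ rounds, which gives property 3. ∎

**Corollary 1.** *Consider profiles with $2m+1$ devices whose first-round leader has $m$ votes.*

*(a) Suppose a stopping rule sees the whole profile, runs in time polynomial in the profile size and the round number, and never announces a wrong output. Unless P = PSPACE, it does not always make its announcement within polynomially many rounds.*

*(b) Unless NP = PSPACE, the outputs do not all have polynomial-size certificates that can be checked in polynomial time.*

*(c) For some $\varepsilon>0$, there are arbitrarily large such profiles on which the leader has exactly $m$ votes in at least $2^{(NK)^\varepsilon}$ consecutive rounds.*

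*Proof.* A rule or certificate system contradicting (a) or (b) would place the hard instances of Theorem 2 in P or NP, respectively. For (c), apply the construction to a machine that rejects every word. The program makes $2^{\nu+1}$ passes, while $N$ and $K$ are polynomial in $\nu$. ∎

## 5 Case Studies

The following profile illustrates the two sides of the threshold.

| Device | Rank 0 | Rank 1 | Rank 2 | Rank 3 | Rank 4 |
|---|---|---|---|---|---|
| 1 | a, .30 | c, .29 | b, .20 | d, .11 | e, .10 |
| 2 | a, .22 | d, .21 | c, .20 | e, .19 | b, .18 |
| 3 | c, .30 | b, .27 | d, .20 | a, .13 | e, .10 |
| 4 | d, .30 | b, .26 | e, .20 | c, .14 | a, .10 |
| 5 | e, .30 | d, .28 | c, .25 | a, .10 | b, .07 |

### 5.1 Case Study 1: When the leader has half of the votes

Use devices 1 to 4. In round 1, label a leads with voters $\{1,2\}$ and sum .52. In round 2, b takes over with $\{3,4\}$ and sum .53. Only the original pair could now replace it. That pair votes c and d in round 3, and device 1 gives b a majority in round 4.

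### 5.2 Case Study 2: When the leader is one vote short

Add device 5. The first two leaders are unchanged. In round 3, however, c takes over with voters $\{1,5\}$ and sum .54, and it gains a majority in round 4. Device 5 has replaced device 2 in the first group. Our construction uses 36 transfers of this kind to flip one bit.

## 6 Comparison

The table sets our results beside the stopping rule of [1].

| Votes for the leader | Stopping rule of [1] | This paper |
|---|---|---|
| More than $N/2$ | The leader is final | Same conclusion |
| Exactly $N/2$ | Does not apply | At most $3(K-1)$ further rounds |
| $(N-\delta)/2$, fixed $\delta\ge1$ | Does not apply | Determining the output is PSPACE-complete |

The reductions in [4, 7, 8] can wire a circuit into a network, a cost function or a system of constraints. Those in [5, 6] draw on a recursive definition or on strategic foresight. In PoSw, each device only steps through a fixed cyclic list, and all devices interact through one public tally. Theorem 2 shows that this suffices even when all but one of the devices belong to two rival groups of equal size.

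## 7 Further Discussions

The hardness depends on breaking ties by precise confidence sums. If all confidences are multiples of $1/q$, there are at most $N^2q$ possible strengths. Each is the greatest strength for at most $K$ rounds, so the run has at most $KN^2q$ rounds. Scores with a polynomially bounded common denominator therefore give a polynomial-time problem. If ties in the vote count are instead broken by a fixed order of the labels, the same argument gives at most $NK^2$ rounds.

Our profiles are large and designed for the worst case. They do not predict slow behaviour in the five-device, five-label experiment of [1]. We leave open whether hardness persists when the scores are randomly perturbed.

## 8 Conclusions

We determined how far the majority stopping rule of PoSw can be extended in the worst case. With half of the votes, the leader may still change, but the run ends after linearly many rounds. With $m$ votes out of $2m+1$, determining the output is PSPACE-complete, provided that the numbers of devices and labels and the precision may grow. Rounding the scores or changing the tie rule restores a polynomial bound on the number of rounds.
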